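# Positive Solutions of Multi-Linear Systems with Nonsingular $\mathcal M$-Tensors: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Wei proved that a multi-linear system with a nonsingular $\mathcal M$-tensor and a positive right-hand side has exactly one positive solution. We give a short proof directly from the definition of the spectral radius. Existence follows from two minimizations, one of a sum of coordinates and one of a diagonal shift. No Perron–Frobenius theory, semi-positivity theorem, fixed-point theorem or topological degree is used. The same argument yields the converse for $\mathcal Z$-tensors and the characterization of nonsingular $\mathcal M$-tensors as the $\mathcal Z$-tensors that reverse the sign of no nonzero real vector.

**Keywords:** $\mathcal M$-tensor, $\mathcal Z$-tensor, multi-linear system, positive solution, spectral radius.

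## 1 Introduction

### 1.1 $\mathcal M$-Tensors

All tensors below are real, of order $m\ge2$ and dimension $n\ge1$. Inequalities between vectors, including strict ones, are componentwise. For a tensor $\mathcal A$ and $\mathbf x\in\mathbb C^n$, put

$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathbf x^{[m-1]}=(x_1^{m-1},\dots,x_n^{m-1})^\top .$$

If $\mathcal A\mathbf x^{m-1}=\lambda\mathbf x^{[m-1]}$ with $\mathbf x\ne\mathbf 0$, then $\lambda\in\mathbb C$ is an *eigenvalue* of $\mathcal A$ with *eigenvector* $\mathbf x$. The *spectral radius* $\rho(\mathcal A)$ is the largest modulus of an eigenvalue. The diagonal tensor with unit diagonal is denoted by $\mathcal I$, so that $\mathcal I\mathbf x^{m-1}=\mathbf x^{[m-1]}$.

**Definition** ([3, 12]). A *$\mathcal Z$-tensor* is a tensor of the form $\mathcal A=s\mathcal I-\mathcal B$ with $s\in\mathbb R$ and $\mathcal B\ge0$ entrywise. It is a *nonsingular $\mathcal M$-tensor* if it has such a representation with $s>\rho(\mathcal B)$.

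### 1.2 Multi-Linear Equations

The main theorem of Ding and Wei [4] says that

$$\mathcal A\mathbf x^{m-1}=\mathbf b \tag{1}$$

has a unique positive solution whenever $\mathcal A$ is a nonsingular $\mathcal M$-tensor and $\mathbf b>\mathbf 0$.

The difficult step is to pass from $s>\rho(\mathcal B)$ to *semi-positivity*, that is, to a vector $\mathbf z>\mathbf 0$ with $\mathcal A\mathbf z^{m-1}>\mathbf 0$. Ding and Wei quote this step and then apply Amann's fixed-point theorem [1]. The proof of semi-positivity in [3, Theorem 3] uses the Perron–Frobenius theorem for weakly irreducible tensors [5], a partition into weakly irreducible blocks, and an induction over the blocks. Alternatively, one can perturb $\mathcal B$ to a positive tensor and combine the Perron–Frobenius theorem of [2] with the convergence of the perturbed spectral radii [11].

Other proofs also rely on spectral theory at this step.

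- Guo [7, Theorem 1 and Corollary 2] replaces Amann's theorem by a short monotone iteration, and quotes semi-positivity to bound the iterates.
- Zhang and Zhao [13, Lemma 2.2] use the same iteration for order-preserving homogeneous maps. Their bound comes from the nonlinear Collatz–Wielandt formula.
- Gowda, Luo, Qi and Xiu [6, Theorem 4.3] derive existence from a Collatz–Wielandt formula and degree theory for complementarity problems.

Here this step takes one paragraph. We consider the shifts $t\ge s$ for which $t\mathcal I-\mathcal B$ maps some point of the unit simplex to a nonnegative multiple of $\mathbf b$, and show that the least one is $s$. The only existence principle needed is that a continuous function attains its minimum on a nonempty compact set.

The individual ideas have precedents. Lemma 1 is the least-element argument for Z-functions of Tamir [10], whose tensor form appears in [7, 8]. Lemma 2 is the extremal-ratio argument of the uniqueness proof in [4], with absolute values inserted as in the classical Collatz bound. Lowering a shift until an eigenvector appears is a classical way to prove the Frobenius theorem for matrices; see Nikaido [9]. A related normalization is used in [13, Lemma 3.1] to prove continuity of the solution. The contribution of this note is to combine these ideas so that the spectral theory is no longer needed.

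Section 2 contains the two lemmas, and Section 3 proves the main theorem. Section 4 derives the converse and the sign characterization.

## 2 Two Lemmas

Fix a tensor $\mathcal B\ge0$, and write $\mathcal A_t=t\mathcal I-\mathcal B$ for $t\in\mathbb R$. The map $\mathbf x\mapsto\mathcal B\mathbf x^{m-1}$ is continuous, homogeneous of degree $m-1$, and order-preserving on $\mathbb R^n_+$.

**Lemma 1.** *Let $\mathbf b>\mathbf 0$. If $\mathcal A_t\mathbf z^{m-1}>\mathbf 0$ for some $\mathbf z\ge\mathbf 0$, then $\mathcal A_t\mathbf x^{m-1}=\mathbf b$ has a positive solution.*

*Proof.* The closed set

$$\{\mathbf x\ge\mathbf 0:\ t\,\mathbf x^{[m-1]}\ge\mathcal B\mathbf x^{m-1}+\mathbf b\}$$

contains a large multiple of $\mathbf z$, so it has a point $\mathbf x$ minimizing $\|\mathbf x\|_1$. This point is positive because $t x_i^{m-1}\ge b_i>0$ for every $i$. Suppose that the $i$-th inequality is strict, and decrease $x_i$ slightly. The $i$-th inequality persists by continuity. So do the others, since their left sides are unchanged and their right sides do not increase. This contradicts minimality, so equality holds in every row. $\square$

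**Lemma 2.** *Let $\mathbf x>\mathbf 0$ and $\mathcal A_s\mathbf x^{m-1}=\mathbf b$. Given $\mathbf y\in\mathbb C^n\setminus\{\mathbf 0\}$, let $\eta=\max_i|y_i|/x_i$ be attained at $i=j$. Then*

$$s|y_j|^{m-1}-|(\mathcal B\mathbf y^{m-1})_j|\ \ge\ \eta^{m-1}b_j. \tag{2}$$

*Proof.* We have $|y_j|=\eta x_j$. Since $|y_i|\le\eta x_i$ for all $i$, the triangle inequality gives $|(\mathcal B\mathbf y^{m-1})_j|\le\eta^{m-1}(\mathcal B\mathbf x^{m-1})_j$. Subtracting yields (2). $\square$

## 3 Existence and Uniqueness of Positive Solutions

**Theorem 3** (Ding and Wei [4]). *Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor and let $\mathbf b>\mathbf 0$. Then equation (1) has exactly one positive solution.*

Write $\mathcal A=\mathcal A_s=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s>\rho(\mathcal B)$.

*Proof of existence.* Consider

$$\Gamma=\big\{(t,\mathbf u):\ t\ge s,\ \ \mathbf u\ge\mathbf 0,\ \ \|\mathbf u\|_1=1,\ \ \mathcal A_t\mathbf u^{m-1}\in\mathbb R_+\mathbf b\big\},$$

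which is closed because the ray $\mathbb R_+\mathbf b=\{\gamma\mathbf b:\gamma\ge0\}$ is closed. For $t\ge s$, any positive solution of $\mathcal A_t\mathbf x^{m-1}=\mathbf b$ gives a point $(t,\mathbf x/\|\mathbf x\|_1)$ of $\Gamma$. Thus $\Gamma$ is nonempty, by Lemma 1 with $\mathbf z=(1,\dots,1)^\top$ and $t$ large. Since the simplex is compact, $\Gamma$ has a point $(t,\mathbf u)$ with least $t$. Write

$$\mathcal A_t\mathbf u^{m-1}=\gamma\mathbf b,\qquad\gamma\ge0 .$$

If $\gamma=0$, then $t$ is an eigenvalue of $\mathcal B$, contrary to $t\ge s>\rho(\mathcal B)$. Hence $\mathcal A_t\mathbf u^{m-1}>\mathbf 0$. If $t>s$, then by continuity $\mathcal A_{t'}\mathbf u^{m-1}>\mathbf 0$ for some $t'\in[s,t)$. Lemma 1 then gives a point of $\Gamma$ with first coordinate $t'$, contrary to the choice of $t$. Therefore $t=s$, and Lemma 1 with $\mathbf z=\mathbf u$ gives a positive solution of (1). $\square$

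*Proof of uniqueness.* If $\mathbf x$ and $\mathbf y$ are positive solutions, then (2) reads $b_j\ge\eta^{m-1}b_j$. Hence $\eta\le1$, that is, $\mathbf y\le\mathbf x$. Exchanging the two vectors gives $\mathbf x=\mathbf y$. $\square$

## 4 Equivalent Conditions

The characterizations that accompany Theorem 3 in [4] are conditions (i)–(iii) below; see also [6, Theorems 4.3 and 5.3]. They need no further tools. Condition (iv) records what the existence proof actually uses.

**Theorem 4.** *For a $\mathcal Z$-tensor $\mathcal A$, the following are equivalent:*

(i) *$\mathcal A$ is a nonsingular $\mathcal M$-tensor;*

(ii) *equation (1) has exactly one positive solution for each $\mathbf b>\mathbf 0$;*

(iii) *each $\mathbf y\in\mathbb R^n\setminus\{\mathbf 0\}$ has an index $j$ with $y_j^{m-1}(\mathcal A\mathbf y^{m-1})_j>0$;*

(iv) *$\mathcal A$ has no real eigenvalue $\lambda\le0$ with a nonnegative eigenvector.*

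*Proof.* Theorem 3 gives (i) $\Rightarrow$ (ii). For the remaining implications, fix any representation $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$.

(ii) $\Rightarrow$ (i). Choose $\mathbf b>\mathbf 0$ and a positive solution $\mathbf x$ of (1). If $\mathcal B\mathbf y^{m-1}=\lambda\mathbf y^{[m-1]}$ with $\mathbf y\ne\mathbf 0$, then dividing (2) by $|y_j|^{m-1}=(\eta x_j)^{m-1}$ gives $s-|\lambda|\ge b_j/x_j^{m-1}$. Hence

$$\rho(\mathcal B)\le s-\min_i\, b_i/x_i^{m-1}<s .$$

(ii) $\Rightarrow$ (iii). With the same $\mathbf x$ and $\mathbf b$, and any real $\mathbf y\ne\mathbf 0$, inequality (2) gives

$$y_j^{m-1}(\mathcal A\mathbf y^{m-1})_j\ \ge\ |y_j|^{m-1}\Big(s|y_j|^{m-1}-|(\mathcal B\mathbf y^{m-1})_j|\Big)>0 .$$

(iii) $\Rightarrow$ (iv). If $\mathcal A\mathbf u^{m-1}=\lambda\mathbf u^{[m-1]}$ with $\mathbf u\ge\mathbf 0$ nonzero, then $\lambda u_j^{2(m-1)}>0$ for some $j$. Thus $\lambda>0$.

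(iv) $\Rightarrow$ (ii). The proof of Theorem 3 uses $s>\rho(\mathcal B)$ only to exclude $\gamma=0$. In that case $\mathcal A\mathbf u^{m-1}=(s-t)\mathbf u^{[m-1]}$ with $s-t\le0$ and $\mathbf u\ge\mathbf 0$ nonzero, which (iv) also excludes. $\square$

**Remark.** The weak Perron–Frobenius theorem for nonnegative tensors [11] now follows as a consequence. The proof above shows that (iv) forces $s>\rho(\mathcal B)$ in every representation. So for $\mathcal B\ge0$, condition (iv) fails for $\rho(\mathcal B)\mathcal I-\mathcal B$. Hence $\mathcal B$ has a nonnegative eigenvector whose eigenvalue is at least $\rho(\mathcal B)$, and therefore equal to $\rho(\mathcal B)$.

## 5 Conclusions

For a nonsingular $\mathcal M$-tensor and a positive right-hand side, the theorem of Ding and Wei follows from three extremal choices:

1. a least sum of coordinates turns a system of inequalities into the equation;
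2. a least shift carries solvability from large $t$ down to $t=s$;
3. a largest ratio gives uniqueness.

For $\mathcal Z$-tensors, the same choices give the converse and the sign characterization. The argument holds for every order $m\ge2$ and every dimension, without symmetry or irreducibility assumptions.
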